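# Reverse exponential inequalities for stationary negatively associated counts with non-integer mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider strictly stationary, negatively associated, integer-valued random variables with finite variance and non-integer mean. We show that the variance of the partial sums is at least $(1/44-o(1))\log n$, and that almost surely the error of the sample mean is not $o(n^{-1}\log n)$. Both orders are attained. If the variables are also bounded and strongly Rayleigh, we obtain the optimal constants: the centered sum $S_n$ has variance at least $(\pi^{-2}-o(1))\log n$, and $\mathrm P(S_n\ge x\log n)\ge n^{-\pi^2x^2/2-o(1)}$ for $x>0$. The discrete sine process gives equality. Strict stationarity cannot be replaced by covariance invariance.

**AMS 2000 subject classifications:** Primary 60F15, 60E15; secondary 60G10, 60G55.
**Keywords and phrases:** Covariance function, Negative association, Reverse exponential inequality, Sine process, Strongly Rayleigh property.

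**Contents**

1 Introduction
2 Definitions, notations and formulation of main results
3 Preliminary results
4 Examples
References

## 1. Introduction

An exponential inequality guarantees that a sample mean converges at least at a certain rate. For the negatively associated (NA) random variables of Joag-Dev and Proschan [8], the classical inequalities for independent variables remain valid (Shao [13]). For strictly stationary NA sequences with positive long-run variance, the exact almost sure rate is $(n/\log\log n)^{1/2}$ (Shao and Su [14]). Negative covariances can, however, cancel the long-run variance completely, and convergence may then be much faster.

Jabbari, Jabbari and Azarnoosh [7] derived rates for bounded NA sequences from the covariance function, with geometric and polynomial covariances as their examples. They announce their inequality for strictly stationary sequences, while their assumptions require only that the covariances be invariant under shifts. This suggests a question. How fast *can* an NA sample mean converge, and does the answer depend on which of the two kinds of stationarity is meant?

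For variables with values 0 and 1, the two answers differ. Under covariance invariance the rate $n$ occurs, even with a geometric covariance function. Under strict stationarity that covariance function is impossible, and the fastest almost sure rate is $n/\log n$. The obstruction applies to all square integrable, integer-valued NA sequences which are strictly stationary with non-integer mean. In the bounded strongly Rayleigh subclass, introduced by Borcea, Brändén and Liggett [3], we find the exact constants. There the discrete sine process asymptotically minimizes the variance, the exponential moments and the tails on the scale $\log n$.

The closest earlier result known to us is due to Aizenman, Goldstein and Lebowitz [1]: bounded fluctuations of stationary integer charges with non-integer mean are incompatible with mixing. It gives no rate of growth. For determinantal processes with a Hermitian translation invariant kernel, the growth of the variance can be studied by an explicit formula; see Costin and Lebowitz [4] and Soshnikov [15]. No such formula is available here. The constant $\pi^{-2}$ agrees with the heuristic theory of Haldane [6], which presupposes Gaussian fluctuations at large scales. We make no such assumption.

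Several ideas in the proofs are borrowed. The phases in Lemmas 3.3 and 3.7 are classical versions of the twist operator of Lieb, Schultz and Mattis [9], and we decouple them by Newman's inequality [12]. Lemma 3.4 starts from the identity for maxima used by Dekking and Host [5]. Variance bounds from zero-free regions, different from our Lemma 3.6, were obtained by Michelen and Sahasrabudhe [11].

Section 2 contains the assumptions and the two theorems. Section 3 gives the lemmas, followed by the proofs of the theorems. Section 4 treats sharpness, covariance invariance and the two covariance classes of [7]. Limits refer to $n\to\infty$ unless another variable is indicated.

## 2. Definitions, notations and formulation of main results

We use two notions of negative dependence.

**Definition 2.1.** A family $\{X_j\}$ is *NA* if
$$Cov\big(f(X_j,j\in A),\,g(X_j,j\in B)\big)\le0$$
for all disjoint finite sets $A,B$ and all coordinatewise increasing $f,g$ for which the covariance exists.

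The following facts from [8] are used freely. Functions of disjoint subfamilies of an NA family are NA, provided they are all increasing or all decreasing. If they are also nonnegative, the expectation of their product is at most the product of their expectations. A union of independent NA families is NA.

**Definition 2.2.** A family $\{X_j\}$ with values in $\{0,1,\dots,M\}$ is *strongly Rayleigh* if, for every finite set $A$,
$$\mathrm E\prod_{j\in A}z_j^{X_j}\neq0\quad\text{whenever } \operatorname{Im}z_j>0\text{ for all }j\in A.$$

Such a family is NA; see [3] for $M=1$ and [10, Theorem 3.6] in general.

Stationary sequences are indexed by $\mathbb Z$, which is no loss of generality.

**Assumptions**

**(A1)** The sequence $\{X_j\}$ is NA.

**(A2)** The sequence is strictly stationary, integer-valued and square integrable, and $p=\mathrm EX_1$ is not an integer.

**(A3)** The sequence takes values in $\{0,\dots,M\}$ for some $M$, and is strongly Rayleigh.

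**Remark 2.1.** Assumption (A2) holds for every strictly stationary 0–1 sequence with $0<p<1$. For a stationary NA point process on the line, with positive intensity and locally finite second moments, the counts in consecutive intervals of a suitable length satisfy (A1) and (A2).

Put
$$Y_j=X_j-p,\qquad S_n=\sum_{j=1}^nY_j,\qquad v(n)=Var(S_n),\qquad w_k=-Cov(X_1,X_{k+1}),$$
with $S_0=0$.

**Theorem 2.1.** *Under (A1) and (A2),*
$$\liminf\frac{v(n)}{\log n}\ge\frac1{44}.\tag{2.1}$$
*Moreover, there is an absolute constant $c_0>0$ such that*
$$\mathrm P\Big(\max_{k\le n}|S_k|\le c_0\log n\Big)\le\exp(-n^{1/4})\tag{2.2}$$
*for all $n\ge n_0$, where $n_0$ depends on the law of the sequence. Consequently $\limsup|S_n|/\log n\ge c_0$ a.s.*

**Theorem 2.2.** *Under (A2) and (A3), for every real $t$ and every $x>0$,*
$$\liminf\frac{v(n)}{\log n}\ge\frac1{\pi^2},\tag{2.3}$$
$$\liminf\frac{\log\mathrm Ee^{tS_n}}{\log n}\ge\frac{t^2}{2\pi^2},\tag{2.4}$$
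$$\liminf\frac{\log\mathrm P(\pm S_n\ge x\log n)}{\log n}\ge-\frac{\pi^2x^2}{2}.\tag{2.5}$$

Example 4.1 shows that the three constants in Theorem 2.2, and the order $\log n$ in Theorem 2.1, cannot be improved.

## 3. Preliminary results

For a finitely supported function $a$ on $\mathbb Z$, write $Y(a)=\sum_ja(j)Y_j$. The letter $i$ denotes the imaginary unit.

**Lemma 3.1.** *Under (A1) and (A2), $v$ is nondecreasing and $\sigma^2:=v(1)-2\sum_{k\ge1}w_k\ge0$. For real $a$,*
$$Var\,Y(a)=\sigma^2\sum_ja(j)^2+\sum_{k\ge1}w_k\sum_j\big(a(j+k)-a(j)\big)^2.\tag{3.1}$$
*In particular,*
$$v(n)=\sigma^2n+2\sum_{k\ge1}w_k\min(k,n).\tag{3.2}$$

*Proof.* The differences $v(n+1)-v(n)=v(1)-2\sum_{k\le n}w_k$ decrease to $\sigma^2$. This limit cannot be negative, since $v\ge0$. To get (3.1), substitute $v(1)=\sigma^2+2\sum w_k$ in the expansion of the variance. □

Let $F$ be a complex function and $\hat F$ a real function of finitely many integer variables. We say that $\hat F$ *dominates* $F$ if, whenever one variable is raised by 1, the modulus of the change in $F$ is at most the increase in $\hat F$. The next lemma is a form of Newman's inequality [12]; compare [7, Lemma 3.1].

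**Lemma 3.2.** *Let $F,\hat F$ depend on one subfamily of an integer-valued NA family, and let $G,\hat G$ depend on a disjoint subfamily. Suppose all four are square integrable, $\hat F$ dominates $F$, and $\hat G$ dominates $G$. Then*
$$|\mathrm EFG-\mathrm EF\,\mathrm EG|\le-2\,Cov(\hat F,\hat G).$$

*Proof.* If $F,G$ are real, then $\hat F\pm F$ and $\hat G\pm G$ are increasing. Adding
$$Cov(\hat F+F,\hat G\pm G)\le0\quad\text{and}\quad Cov(\hat F-F,\hat G\mp G)\le0$$
gives $|Cov(F,G)|\le-Cov(\hat F,\hat G)$.

In the complex case, multiply $F$ by a constant of modulus one so that $\mathrm EFG-\mathrm EF\,\mathrm EG\ge0$. This quantity then equals $Cov(\operatorname{Re}F,\operatorname{Re}G)-Cov(\operatorname{Im}F,\operatorname{Im}G)$, and the real case applies to each term. □

For an integer $L\ge1$, define
$$\theta_L(j)=(1-|j|/L)_+,\qquad T_L=Y(\theta_L),\qquad\beta_L=\mathrm E\min(|T_L|,1).$$
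We show that integrality prevents these weighted sums from being small.

**Lemma 3.3.** *Assume (A1) and (A2), and put $\ell_j=2\sin(\pi j/L)$. As $L\to\infty$,*
$$1-O(L^{-1/2})\le2\pi^2Var(T_L)+2\sum_{j,l=1}^{L-1}\ell_j\ell_l\,w_{j+l},\tag{3.3}$$
$$1-O(L^{-1/2})\le38(\beta_L+\beta_{2L}).\tag{3.4}$$

*Proof.* Let
$$U=\exp\Big(2\pi i\sum_{j<0}\theta_L(j)X_j\Big),\qquad V=\exp\Big(2\pi i\sum_{j>0}\theta_L(j)X_j\Big).$$
Since $X_0$ is an integer, $UV=e^{2\pi ipL}e^{2\pi iT_L}$. Hence
$$|\mathrm EUV|\ge\mathrm E\cos(2\pi T_L).\tag{3.5}$$

Let $V'$ be obtained from $V$ by replacing each $X_j$ by $X_{j+1}$. Discarding integers in the exponents, we find
$$V=\exp\Big(-2\pi i\sum_{j=1}^L\frac jLX_j\Big),\qquad V'=\exp\Big(-2\pi i\sum_{j=1}^L\frac{j-1}LX_j\Big)=Ve^{2\pi ip}e^{2\pi iS_L/L}.$$
Strict stationarity gives $\mathrm EV'=\mathrm EV$, so
$$|1-e^{2\pi ip}|\,|\mathrm EV|\le2\pi\,\mathrm E|S_L|/L\le2\pi\sqrt{v(1)/L}.$$
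As $p$ is not an integer, $\mathrm EV=O(L^{-1/2})$.

The variables $U$ and $V$ are dominated by $\sum_{j=1}^{L-1}\ell_jX_{-j}$ and $\sum_{j=1}^{L-1}\ell_jX_j$, respectively. Thus (3.3) follows from Lemma 3.2, (3.5) and $\cos y\ge1-y^2/2$.

For (3.4), define $U,V$ with $2L$ in place of $L$. Put $T^\pm=Y(\theta_L(\cdot\mp L))$, and let
$$\tau(y)=\max(-1,\min(y,1)),\qquad\omega=1-|\tau|,\qquad F=U\omega(T^-),\qquad G=V\omega(T^+).$$
Raise $X_j$ by 1, where $0<j<2L$. Then $T^+$ moves from some $y$ to $y'=y+\theta_L(j-L)$, and the change in $V$ has modulus $2\sin(\pi j/2L)\le\pi(y'-y)$. The change in $G$ therefore has modulus at most
$$|\omega(y')-\omega(y)|+\pi(y'-y)\min(\omega(y),\omega(y'))\le(1+\pi)\big(\tau(y')-\tau(y)\big).$$
Here we used that the minimum vanishes unless $y,y'\in(-1,1)$. So $(1+\pi)\tau(T^+)$ dominates $G$, and likewise $(1+\pi)\tau(T^-)$ dominates $F$.

We have $\mathrm E|F-U|=\mathrm E|G-V|=\beta_L$ and $|Cov(\tau(T^-),\tau(T^+))|\le\mathrm E\tau(T_L)^2\le\beta_L$. Lemma 3.2 yields
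$$|\mathrm EUV|\le|\mathrm EV|+\big(3+2(1+\pi)^2\big)\beta_L\le O(L^{-1/2})+38\beta_L.$$
By (3.5), the left side is at least $1-2\pi\beta_{2L}$. □

The following lemma shows that fluctuations on different scales contribute additively to the expected maximum. Write $S^*_N=\max_{0\le k<N}S_k$.

**Lemma 3.4.** *Under (A1) and (A2), for all $s>0$ and $J\ge1$,*
$$\sum_{j=0}^{J-1}\mathrm P(|T_{2^j}|>5s)^2\le\frac{54}s\,\mathrm ES^*_{2^J}.$$

*Proof.* For a dyadic block $I$ of nonnegative integers, let $m(I)$ and $\mu(I)$ be the maximum and the average of $S_k$ over $k\in I$. If $|I|\ge2$, let $I',I''$ be its left and right halves, and put $D(I)=m(I'')-m(I')$. With $b=\max I'$,
$$D(I)=\max_{k\in I''}(S_k-S_b)+\min_{k\in I'}(S_b-S_k).$$
So $D(I)$ is an increasing function of $(X_k,k\in I)$.

Denote its positive and negative parts by $D(I)^\pm$. Define $\Gamma^\pm=0$ on singletons and
$$\Gamma^\pm(I)=\tfrac12\big(\Gamma^\pm(I')+\Gamma^\pm(I'')+D(I)^\pm\big).\tag{3.6}$$
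Then $\Gamma^+(I)$ is increasing and $\Gamma^-(I)$ is decreasing in $(X_k,k\in I)$. Since $m(I)=\frac12(m(I')+m(I'')+|D(I)|)$, induction gives
$$m(I)-\mu(I)=\Gamma^+(I)+\Gamma^-(I).\tag{3.7}$$
Let $d_j=\mathrm E|D(I)|$ for $|I|=2^{j+1}$. Taking expectations in (3.6) and (3.7), we obtain
$$\sum_{j<J}d_j=2\,\mathrm ES^*_{2^J}.\tag{3.8}$$

Take an independent copy of the whole sequence, and let $\Delta^\pm(I)$ be $\Gamma^\pm(I)$ minus its value on the copy. Write $\Delta_j^\pm$ for a variable with this law when $|I|=2^j$.

Fix a sign and a block with $|I|=2^{j+1}$. The variables $\Delta'=\Delta^\pm(I')$ and $\Delta''=\Delta^\pm(I'')$ are NA, symmetric and identically distributed. Put $q(u)=\mathrm P(\Delta'>u)$. Then
$$\begin{aligned}\mathrm E|\Delta'+\Delta''|&=2\int_{\mathbb R}\mathrm P(\Delta'>u,\ \Delta''\ge-u)\,du\le2\int_{\mathbb R}q(u)(1-q(u))\,du\\&=2\,\mathrm E|\Delta'|-\int_0^\infty\mathrm P(|\Delta'|>u)^2\,du.\end{aligned}$$
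Together with (3.6), this gives
$$\mathrm E|\Delta^\pm_{j+1}|\le\mathrm E|\Delta^\pm_j|-\frac s2\,\mathrm P(|\Delta_j^\pm|>s)^2+\mathrm ED(I)^\pm.$$
Sum over $j<J$ and over both signs. Since $\Delta_0^\pm=0$,
$$\sum_{j<J}\Big(\mathrm P(|\Delta_j^+|>s)^2+\mathrm P(|\Delta_j^-|>s)^2\Big)\le\frac2s\sum_{j<J}d_j.\tag{3.9}$$

By Fubini's theorem there is a constant $\gamma$ with $\mathrm P(|\Gamma^\pm(I')-\gamma|>s)\le\mathrm P(|\Delta_j^\pm|>s)$. The same constant serves for $I''$, so
$$\mathrm P\big(|\Gamma^\pm(I'')-\Gamma^\pm(I')|>2s\big)\le2\,\mathrm P(|\Delta_j^\pm|>s).$$
The difference $\mu(I'')-\mu(I')$ has the law of $T_{2^j}$. Applying (3.7) to both halves, we get
$$\mathrm P(|T_{2^j}|>5s)\le\mathrm P(|D(I)|>s)+2\,\mathrm P(|\Delta_j^+|>s)+2\,\mathrm P(|\Delta_j^-|>s).$$
By the Cauchy–Schwarz and Markov inequalities, the square of the right side is at most
$$9\Big(d_j/s+\mathrm P(|\Delta_j^+|>s)^2+\mathrm P(|\Delta_j^-|>s)^2\Big).$$
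Now use (3.9) and (3.8). □

The remaining lemmas serve for Theorem 2.2. Put $\Lambda_n(t)=\log\mathrm Ee^{tS_n}$. *Tilting* by a bounded variable $W$ means passing to the measure with density $e^W/\mathrm Ee^W$.

**Lemma 3.5.** *Under (A2) and (A3), the following hold.*

*(a) The sequence remains NA after tilting by $Y(a)$, for any real $a$.*

*(b) $\Lambda_n(t)$ is nondecreasing in $n$.*

*(c) $\Lambda_n''(t)\le e^{|t-s|}\Lambda_n''(s)$ for all real $s,t$. In particular,*
$$\tfrac12t^2e^{-|t|}v(n)\le\Lambda_n(t)\le\tfrac12t^2e^{|t|}v(n).$$

*(d) For complex $a$ and $1\le q<\infty$, $\|Y(a)\|_q\le C_qM\big(\sum_j|a(j)|^2\big)^{1/2}$.*

*Proof.* (a) Tilting multiplies the arguments of the generating function by positive constants, which preserves the property in Definition 2.2.

(b) Tilt by $t(Y_2+\dots+Y_n)$ and apply (a) to $e^{tY_1}$ and $e^{tY_{n+1}}$. This gives $\Lambda_{n+1}+\Lambda_{n-1}\le2\Lambda_n$. A nonnegative concave sequence is nondecreasing.

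(c) The generating polynomial of $X_1+\dots+X_n$ has only real zeros, so this sum has the law of a sum of independent Bernoulli variables. Hence $|\Lambda_n'''|\le\Lambda_n''$. Integrate, using $\Lambda_n(0)=\Lambda_n'(0)=0$.

(d) For $a\ge0$ and real $\lambda$, negative association and Hoeffding's lemma give $\mathrm Ee^{\lambda Y(a)}\le\exp(\lambda^2M^2\sum a(j)^2/8)$. This implies the moment bound. In general, split the real and imaginary parts of $a$ according to sign. □

Let $\kappa$ be the density of the sum of two independent standard logistic variables. It is bounded, has a finite second moment, and has characteristic function $(\pi k/\sinh\pi k)^2$. The next inequality is the source of the constant $\pi^{-2}$.

**Lemma 3.6.** *Let $W$ be a bounded real random variable such that $Z(\zeta)=\mathrm Ee^{\zeta W}$ has no zeros in the strip $|\operatorname{Im}\zeta|<\pi$. For real $t$, put*
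$$\psi(t)=\log Z(t),\qquad u(t)=\log\frac{Z(t)}{|Z(t+2\pi i)|}\ge0.$$
*Then*
$$\psi''(t)\ge\frac1{2\pi^2}\int_{\mathbb R}\kappa(s)\,u(t+s)\,ds.\tag{3.10}$$

*Proof.* After tilting by $tW$, we may take $t=0$. The function $Z$ is entire of exponential type, so its zeros $\zeta_m$ satisfy $\sum|\zeta_m|^{-2}<\infty$. Hadamard's factorization and the identity $|Z(s+2\pi i)|^2=Z(s+2\pi i)Z(s-2\pi i)$ give
$$\psi''(0)=-\sum_m\operatorname{Re}\zeta_m^{-2},\qquad-2u(s)=\sum_mh_{\zeta_m}(s),\qquad h_\zeta(s):=\log\Big|1+\frac{4\pi^2}{(s-\zeta)^2}\Big|.$$
Since $|s-\zeta_m|\ge\pi$, we have $h_{\zeta_m}(s)\le4(\pi+|s|)^2|\zeta_m|^{-2}$. The series may therefore be integrated term by term against $\kappa$. It suffices to prove
$$\int\kappa(s)h_\zeta(s)\,ds\ge4\pi^2\operatorname{Re}\zeta^{-2}\qquad\text{for }\zeta=a+ib,\ |b|\ge\pi.\tag{3.11}$$

By conjugation we may assume $b\ge\pi$, and by continuity $b\ne2\pi$. For $b_1,b_2>0$,
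$$\log\frac{|s+ib_1|}{|s+ib_2|}=\int_0^\infty\frac{e^{-b_2k}-e^{-b_1k}}k\cos(ks)\,dk.$$
Hence $h_\zeta(s)=\int_0^\infty k^{-1}N(k)\cos(k(s-a))\,dk$, where
$$N(k)=2e^{-bk}-e^{-(b+2\pi)k}-e^{-|b-2\pi|k}=-4e^{-bk}\sinh^2(\pi k)+2\sinh(ck)$$
and $c=(2\pi-b)_+\in[0,\pi]$. The function $N(k)/k$ is integrable, so Fubini's theorem gives
$$\int\kappa h_\zeta\,ds=-4\pi^2\int_0^\infty ke^{-bk}\cos(ka)\,dk+2\pi\int_0^\infty\frac{\pi k}{\sinh\pi k}\,\frac{\sinh ck}{\sinh\pi k}\cos(ka)\,dk.$$

The first term equals $4\pi^2\operatorname{Re}\zeta^{-2}$. For the second, note that
$$\frac{\sinh ck}{\sinh\pi k}=\frac c\pi\prod_{m\ge1}\Big(\frac{c^2}{\pi^2}+\frac{1-c^2/\pi^2}{1+k^2/m^2}\Big).$$
Because $c\le\pi$, each factor in the product is a characteristic function. So is $\pi k/\sinh\pi k$. The second term is thus a nonnegative multiple of the Fourier transform of an integrable characteristic function, and is nonnegative. This proves (3.11). □

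We apply Lemma 3.6 to smoothed partial sums. Fix a nondecreasing $C^\infty$ function $\phi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, whose derivative increases on $[0,\frac12]$ and decreases on $[\frac12,1]$. Then $\min(\phi,1-\phi)\le\phi'/2$, and so
$$|e^{2\pi i\phi}-1|\le\pi\phi'.\tag{3.12}$$

Given $\varepsilon\in(0,1/3)$, set $L=n^\varepsilon$. For real $x,y$ with $0\le y-x\le n$, define
$$\eta_{x,y}(j)=\phi\Big(\frac{j-x}L\Big)-\phi\Big(\frac{j-y}L\Big)=\int_0^1\phi'(s)\,\mathbf 1\{x+sL<j\le y+sL\}\,ds.$$
Let $W_{x,y}=Y(\eta_{x,y})$, and let $Z_{x,y},\psi_{x,y},u_{x,y}$ be the corresponding functions of Lemma 3.6.

If $0<\operatorname{Im}\zeta<\pi$ and $0<\eta\le1$, then $\operatorname{Im}e^{\zeta\eta}>0$. Under (A3), this and conjugation show that $Z_{x,y}$ has no zeros in $|\operatorname{Im}\zeta|<\pi$.

The variable $W_{x,y}$ is an average of centered sums of at most $n$ consecutive terms. Jensen's inequality and Lemmas 3.1 and 3.5(b) therefore give
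$$\psi_{x,y}''(0)\le v(n),\qquad0\le\psi_{x,y}(t)\le\Lambda_n(t).\tag{3.13}$$
Let $\langle\cdot\rangle$ denote the average over $(x,y)\in\mathcal R=[0,n/3]\times[2n/3,n]$.

**Lemma 3.7.** *Assume (A2) and (A3), and fix $K,t_1>0$ and $\varepsilon\in(0,1/3)$. For all sufficiently large $n$ such that $v(n)\le K\log n$,*
$$\langle u_{x,y}(t)\rangle\ge(2-3\varepsilon)\log n\qquad\text{for all }|t|\le t_1.$$

*Proof.* Constants in this proof do not depend on $n$, on $(x,y)\in\mathcal R$ or on $t\in[-t_1,t_1]$. A subscript $t$ indicates tilting by $tW_{x,y}$. Put $\chi_x(j)=\phi'((j-x)/L)$ and
$$U=\exp\Big(2\pi i\sum_{j\le n/2}\eta_{x,y}(j)Y_j\Big),\qquad V=\exp\Big(2\pi i\sum_{j>n/2}\eta_{x,y}(j)Y_j\Big).$$
For large $n$ we have $x+L<n/2<y$. By (3.12), $\pi Y(\chi_x)$ dominates $U$ and $\pi Y(\chi_y)$ dominates $V$. Lemmas 3.5(a) and 3.2 give
$$e^{-u_{x,y}(t)}=|\mathrm E_tUV|\le|\mathrm E_tU|-2\pi^2Cov_t\big(Y(\chi_x),Y(\chi_y)\big).\tag{3.14}$$

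We first bound the covariance. Differentiation gives
$$\partial_x\partial_y\psi_{x,y}(t)=-t^2L^{-2}Cov_t\big(Y(\chi_x),Y(\chi_y)\big).$$
The integral of the left side over $\mathcal R$ is an alternating sum of four values of $\psi$. By (3.13) and Lemma 3.5(c), it is at most $2\Lambda_n(t)\le t^2e^{t_1}v(n)$. Hence
$$\big\langle-Cov_t(Y(\chi_x),Y(\chi_y))\big\rangle\le9e^{t_1}Kn^{2\varepsilon-2}\log n.\tag{3.15}$$
This holds for $t\ne0$, and for $t=0$ by continuity.

We next bound $\mathrm E_tU$. Fix an integer $r$ with $r\varepsilon/2\ge Kt_1^2e^{2t_1}+2$, and take $n$ so large that $n/3+L+r\le n/2$. For $0\le s\le r$, define
$$\Xi(s)=tW_{x+s,y+s}+2\pi i\sum_{j\le n/2}\phi\Big(\frac{j-x-s}L\Big)Y_j,\qquad H(s)=\mathrm Ee^{\Xi(s)}.$$
Let $k\in\{0,\dots,r\}$. By strict stationarity, $H(k)$ is obtained from $H(0)$ by deleting from the last sum the $k$ terms with $n/2-k<j\le n/2$. These terms have coefficient 1, and $e^{2\pi iY_j}=e^{-2\pi ip}$. Thus $H(k)=e^{2\pi ipk}H(0)$. Taking the $r$th finite difference, we obtain
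$$|e^{2\pi ip}-1|^r|H(0)|\le\sup_{0\le s\le r}|H^{(r)}(s)|.\tag{3.16}$$

For $1\le k\le r$, the derivative $\Xi^{(k)}(s)$ is a linear combination of $O(L)$ variables $Y_j$ with coefficients $O(L^{-k})$. By Lemma 3.5(d), for each fixed $q$,
$$\|\Xi^{(k)}(s)\|_q=O(L^{1/2-k})=O(L^{-k/2}).$$
The derivative $H^{(r)}$ is a finite sum of terms $\mathrm E[e^\Xi\,\Xi^{(k_1)}\cdots\Xi^{(k_m)}]$ with $k_1+\dots+k_m=r$. Hölder's inequality, (3.13), Lemma 3.5(c) and the choice of $r$ give
$$|H^{(r)}(s)|\le Ce^{\Lambda_n(2t)/2}L^{-r/2}\le Cn^{-2}.$$
Since $Z_{x,y}(t)\ge1$, it follows from (3.16) that $|\mathrm E_tU|\le|H(0)|=O(n^{-2})$.

Combining this with (3.14) and (3.15), we get $\langle e^{-u_{x,y}(t)}\rangle\le Cn^{2\varepsilon-2}\log n$. Jensen's inequality completes the proof. □

**Proof of Theorem 2.1.** If $\sigma^2>0$, then (2.1) is immediate from (3.2). Suppose $\sigma^2=0$. By (3.1) and (3.3),
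$$1-O(L^{-1/2})\le\sum_{k\ge1}w_k\big(2\pi^2Q_L(k)+2R_L(k)\big),\tag{3.17}$$
where
$$Q_L(k)=\sum_j\big(\theta_L(j+k)-\theta_L(j)\big)^2,\qquad R_L(k)=\sum_{\substack{j+l=k\\0<j,l<L}}\ell_j\ell_l.$$
We have $Q_L(k)\le2\sum_j\theta_L(j)^2\le2L$ and $Q_L(k)\le k^2Q_L(1)=2k^2/L$. Also $R_L(k)\le\sum_j\ell_j^2\le2L$, while $\ell_j\le2\pi j/L$ gives $R_L(k)\le2\pi^2k^3/(3L^2)$. Therefore
$$\frac{Q_L(k)}L\le2\min\Big(1,\frac kL\Big)^2,\qquad\frac{R_L(k)}L\le2\min\Big(1,\frac{3k}{2L}\Big)^3.$$
By comparison with integrals, the sums of these quantities over $L\le n$ are at most $4\min(k,n)$ and $\frac92\min(k,n)$, respectively. Divide (3.17) by $L$ and sum over $L\le n$. Using (3.2), we obtain
$$\log n-O(1)\le(8\pi^2+9)\sum_kw_k\min(k,n)=\big(4\pi^2+\tfrac92\big)v(n).$$
Since $4\pi^2+\frac92<44$, this proves (2.1).

For (2.2), let $\sigma^2\ge0$ be arbitrary and put $\delta=1/160$. By (3.4), $\max(\beta_L,\beta_{2L})\ge2\delta$ for large $L$. Since $\beta_L\le\delta+\mathrm P(|T_L|>\delta)$, at least $J/2-O(1)$ indices $j<J$ satisfy $\mathrm P(|T_{2^j}|>\delta)\ge\delta$. Lemma 3.4 with $s=\delta/5$ gives, for $N=2^J$ and large $J$,
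$$\mathrm ES_N^*\ge c_1J,\qquad c_1=\delta^3/600.$$
Also $\mathrm E(S_N^*)^2\le N^2v(1)$. By the Paley–Zygmund inequality, for large $J$,
$$\mathrm P(S_N^*>c_1J/2)\ge\frac{c_1^2J^2}{4N^2v(1)}\ge\frac2{N^2}.$$

Choose $J=\lfloor\frac14\log_2n\rfloor$. The variables
$$\max_{0\le k<N}(S_{lN+k}-S_{lN}),\qquad0\le l<\lfloor n/N\rfloor,$$
are NA, and each has the law of $S_N^*$. If $\max_{k\le n}|S_k|\le c_1J/4$, none of them exceeds $c_1J/2$. The probability of this is at most
$$(1-2N^{-2})^{\lfloor n/N\rfloor}\le\exp(-n/N^3)\le\exp(-n^{1/4}).$$
As $J\ge\frac14\log n$ for large $n$, (2.2) holds with $c_0=c_1/16$. The last assertion follows from the Borel–Cantelli lemma. □

**Proof of Theorem 2.2.** Fix $t_0>0$ and $\varepsilon\in(0,1/12)$. We claim that, for all large $n$,
$$v(n)\ge\frac{1-3\varepsilon}{\pi^2}\log n,\qquad\Lambda_n(t)\ge\frac{(1-3\varepsilon)t^2}{2\pi^2}\log n\quad(|t|\le t_0).\tag{3.18}$$

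Put $K=e^{t_0}$. If $v(n)>K\log n$, the claim follows from Lemma 3.5(c). For the remaining $n$, choose $t_1>t_0$ so that $\kappa$ gives mass at least $1-\varepsilon$ to $[t_0-t_1,t_1-t_0]$. Average (3.10) over $\mathcal R$, and use $u\ge0$ and Lemma 3.7. For $|t|\le t_0$ this gives
$$\langle\psi_{x,y}''(t)\rangle\ge\frac{(1-\varepsilon)(2-3\varepsilon)}{2\pi^2}\log n\ge\frac{1-3\varepsilon}{\pi^2}\log n.$$
By (3.13), the case $t=0$ yields the first part of (3.18). Integrating twice, with $\psi_{x,y}(0)=\psi_{x,y}'(0)=0$, yields the second. This proves (2.3) and (2.4).

Now let $x>0$ be as in (2.5). Put $b=x\log n$ and $t_0=4\pi^2x$. By convexity and (3.18),
$$\Lambda_n'(t_0)\ge\Lambda_n(t_0)/t_0\ge3b/2.$$
Lemma 3.5(c) gives
$$t\Lambda_n''(t)\le e^{t_0}\Lambda_n'(t),\qquad0\le t\le t_0.\tag{3.19}$$
Hence, for large $n$, the function $\Lambda_n'-2\sqrt{\Lambda_n''}$ exceeds $b$ at $t_0$. It is nonpositive at 0, so it equals $b$ at some $t\in(0,t_0)$.

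For this $t$, set $z=t\sqrt{\Lambda_n''(t)}$. By (3.19), $z^2\le e^{t_0}(t_0b+2z)$, so $z=O(\sqrt{\log n})$. After tilting by $tS_n$, Chebyshev's inequality gives probability at least $3/4$ to the event $b\le S_n\le b+4\sqrt{\Lambda_n''(t)}$. Therefore
$$\mathrm P(S_n\ge b)\ge\tfrac34\exp\big(\Lambda_n(t)-tb-4z\big)\ge\exp\Big(-\frac{\pi^2x^2\log n}{2(1-3\varepsilon)}-O(\sqrt{\log n})\Big).$$
The last step uses (3.18) and minimizes the resulting quadratic in $t$. Letting $\varepsilon\to0$ proves (2.5) for $S_n$. The same argument with $\Lambda_n(-t)$ proves it for $-S_n$. □

**Remark 3.1.** The constants $1/44$ and $c_0$ are not optimal. We do not know whether (2.3) holds under (A1) and (A2) alone. Its proof needs both negative association after tilting and the zero-free strip.

**Remark 3.2.** Both arithmetic conditions in (A2) are needed. If $\xi_j$ are independent fair 0–1 variables, then $X_j=\xi_j+1-\xi_{j-1}$ is strictly stationary, with mean 1 and $|S_n|\le1$. It is strongly Rayleigh, since its generating functions are products of affine forms with nonnegative coefficients. The NA sequence $X_j/2$ has non-integer mean and again has bounded centered sums.

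## 4. Examples

The first example shows that the theorems are sharp. The second separates the two kinds of stationarity, and the third returns to the covariance functions of [7].

**Example 4.1.** Let $0<p<1$. The discrete sine process is the determinantal 0–1 sequence with kernel $\sin(\pi p(j-k))/(\pi(j-k))$, equal to $p$ on the diagonal. It is strictly stationary, and it is strongly Rayleigh because its kernel is a positive contraction [3, Proposition 3.5]. Here $w_k=\sin^2(\pi pk)/(\pi k)^2$ and $\sigma^2=0$, so (3.2) gives
$$v(n)=\pi^{-2}\log n+O(1).$$

The quantity $\mathrm Ee^{t(X_1+\dots+X_n)}$ is the $n\times n$ Toeplitz determinant whose symbol equals $e^t$ on an arc of length $2\pi p$ and 1 elsewhere. This symbol has two jumps, with purely imaginary exponents $\pm t/(2\pi i)$. The Fisher–Hartwig formula, proved for such symbols by Basor [2], gives for each real $t$
$$\Lambda_n(t)=\frac{t^2}{2\pi^2}\log n+O(1).$$
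Markov's inequality with $t=\pm\pi^2x$ yields $\mathrm P(\pm S_n\ge x\log n)=O(n^{-\pi^2x^2/2})$. Thus equality holds in (2.3)–(2.5).

For $x=1/2$ these probabilities are summable, so almost surely $|S_n|\le\frac12\log n$ for all large $n$. The rate $n/\log n$ is therefore attained.

**Example 4.2.** Let $e_j=1$ for even $j$ and $e_j=0$ for odd $j$. Let $B_0$ be a Bernoulli variable with mean $3/4$. For $j\ge1$, using independent choices, set
$$(X_j,B_j)=\begin{cases}(B_{j-1},e_j)&\text{with probability }2/3,\\(e_j,B_{j-1})&\text{with probability }1/3.\end{cases}$$
The vector $(X_1,\dots,X_n,B_n)$ arises from the independent family $(e_1,\dots,e_n,B_0)$ by successively transposing two given coordinates with a given probability. This operation preserves the strongly Rayleigh property [3, Theorem 4.20]. So $\{X_j,j\ge1\}$ is strongly Rayleigh, and in particular NA.

Write $x_j=2X_j-1$ and $b_j=2B_j-1$. By induction $\mathrm Eb_j=(-1)^j/2$, and hence $\mathrm Ex_j=0$. Since $x_jb_j=(-1)^jb_{j-1}$, we have $\mathrm Ex_jb_j=-1/2$. For $k\ge1$,
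$$\mathrm Ex_jb_{j+k}=\tfrac13\,\mathrm Ex_jb_{j+k-1},\qquad\mathrm Ex_jx_{j+k}=\tfrac23\,\mathrm Ex_jb_{j+k-1}.$$
Consequently every $X_j$ is a fair Bernoulli variable, and
$$Cov(X_j,X_{j+k})=-\tfrac14\,3^{-k},\qquad j,k\ge1.\tag{4.1}$$

This sequence satisfies the three standing assumptions of [7]. Yet $X_j+B_j=e_j+B_{j-1}$ implies $|S_n|\le3/2$ for all $n$, so both theorems fail under covariance invariance. By Theorem 2.1, no strictly stationary NA sequence of 0–1 variables has the covariance function (4.1). Indeed, its variance is at most $1/4$, which would force $\sigma^2=0$ and make $v(n)$ bounded.

**Example 4.3.** Assume (A1) and (A2). Suppose that $Cov(X_1,X_{k+1})=\rho_0\rho^k$ with $0<\rho<1$, or that $Cov(X_1,X_{k+1})=a_0k^{-\lambda}$ with $\lambda>2$. Then $\sum kw_k<\infty$, and (2.1) and (3.2) force $\sigma^2>0$. The law of the iterated logarithm for strictly stationary, square integrable NA sequences with $\sigma^2>0$ [14] now gives
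$$\limsup\frac{S_n}{\sqrt{2n\log\log n}}=\sigma>0\quad\text{a.s.}$$
Thus these rapidly decaying covariances rule out any improvement in order over the independent rate.

If $\lambda=2$, then $v(n)=\sigma^2n+2|a_0|\log n+O(1)$. The long-run variance can then vanish only if $|a_0|\ge1/88$, and under (A3) only if $|a_0|\ge1/(2\pi^2)$.
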